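\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathrm L}
\newcommand{\Ce}{\mathrm C}
\newcommand{\id}{\mathrm I}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fy}{\mathfrak y}
\newcommand{\fU}{\mathfrak U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An elementary convergence proof for the dynamic iteration of linear infinite-dimensional port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

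\begin{abstract}
A short proof is given of the convergence theorem of Farkas, Jacob, Reis and Schmitz for the Peaceman--Rachford dynamic iteration. As in their work, the subsystems are impedance passive system nodes, the coupling is bounded and dissipative, and the coupled problem is assumed to have a solution on a bounded time interval. Then the iterates exist, an upper bound for the error is nonincreasing, and the states converge uniformly in time. The proof rests on the dissipation inequality and on integration in time. It uses no semigroups, transfer functions, flow inverses or weighted norms.
\end{abstract}

\section{Introduction}

Splitting methods solve a coupled problem by repeatedly solving its parts. A classical example is the method of Peaceman and Rachford \cite{PR}, which Lions and Mercier \cite{LM} analysed for sums of maximal monotone operators. When it is applied in a space of functions of time, it becomes a \emph{dynamic iteration}: the subsystems are solved separately on the whole time interval and then exchange data. Port-Hamiltonian systems are well suited to this, because their energy balance provides the monotonicity.

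Bartel, G\"unther, Jacob and Reis \cite{BGJR} developed such a scheme in finite dimensions. Farkas, Jacob, Reis and Schmitz \cite{FJRS} extended it to impedance passive system nodes with bounded dissipative coupling. Their main theorem asserts convergence of the states on $[0,T]$, provided that the coupled problem has a solution there. Most of the proof is spent on the existence of the iterates. It passes through partial flow inverses, the Lumer--Phillips theorem, a transfer function criterion for well-posedness and extended system nodes, drawing on \cite{St02,St05}. Convergence is then studied in exponentially weighted spaces. We refer throughout to the February 2023 version of \cite{FJRS}; we have not been able to compare it with the later account in the thesis \cite{Sch}.

Other general theories could replace the flow inverses. One is the external Cayley transform, or output feedback, for passive nodes, see \cite[Thm.~3.1]{KZ} and \cite[Thm.~2.5]{HP}. It relies on semigroup generation and on the solution theory of well-posed systems. Another is Picard's theorem on evolutionary equations, whose standard proof uses the Fourier--Laplace transform, see \cite{Pi} and \cite[Thm.~6.2.1]{STW}.

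Here we prove both convergence theorems of \cite{FJRS}, under the same assumptions, without any of these results. The one tool added to the dissipation inequality is the integration operator
\[
 (J\phi)(t)\coloneqq\int_0^t\phi(\tau)\,\mathrm d\tau .
\]
It is used in two ways. First, $J$ is monotone, and this reduces the existence of the iterates to an orthogonality argument with an explicit test function. Second, $J$ has dense range and commutes with the propagation of the error, and this turns $\LL^2$-convergence into uniform convergence. The second argument also replaces the final estimate in the proof of \cite[Thm.~2.4]{FJRS}, which does not hold as printed.

The remaining ingredients are known. Writing a control system as a degenerate evolution equation, and exploiting the positivity of the time derivative and its inverse, are ideas from the theory of evolutionary equations \cite{Pi,PTW,STW}. The one-step error estimate is that of \cite{LM,BGJR,FJRS}. Summing energy estimates over the iteration index is standard in domain decomposition, see, e.g., \cite{Li,De,HS}.

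Section~\ref{sec:scheme} contains the scheme and the statements. In Section~\ref{sec:nodes} we derive the two facts about system nodes that we need. Section~\ref{sec:maxmon} shows that the iterates exist, and Section~\ref{sec:proof} that the states converge. The scalar example in Section~\ref{sec:ex} explains why uniform convergence needs its own argument.

\section{The dynamic iteration scheme}\label{sec:scheme}

Let $X$, $\fU$, $U$ be complex Hilbert spaces, and let
\[
 S=\begin{bmatrix}A\&B\\ [C\&D]_1\\ [C\&D]_2\end{bmatrix}\colon
 \dom(S)\subset X\times\fU\times U\to X\times\fU\times U
\]
be linear. We consider the coupled system
\begin{equation}\label{eq:system}
 (\dot x,\fy,y)=S(x,\fu,u),\qquad y=N_cu,\qquad x(0)=x^0,
\end{equation}
with state $x$, external input and output $\fu,\fy$, and internal input and output $u,y$. In applications $S$ is the direct sum of the subsystems, but the proof does not use this.

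\begin{assumption}[Node and coupling]\label{ass:node}
The operator $N_c\in\mathcal L(U)$ satisfies $\Re\langle N_cu,u\rangle\le0$ for all $u\in U$, and the following hold.
\begin{enumerate}[(i)]
\item For all $\xi=(x,\fu,u)\in\dom(S)$,
\begin{equation}\label{eq:passive}
 \Re\langle A\&B\,\xi,x\rangle\le\Re\langle[C\&D]_1\xi,\fu\rangle+\Re\langle[C\&D]_2\xi,u\rangle .
\end{equation}
\item Both $S$ and $A\&B$ are closed on the domain $\dom(S)$.
\item Each $(\fu,u)\in\fU\times U$ can be completed to some $(x,\fu,u)\in\dom(S)$.
\item The operator $Ax\coloneqq A\&B(x,0,0)$, defined whenever $(x,0,0)\in\dom(S)$, has a resolvent point in $\C_+\coloneqq\{s\in\C\mid\Re s>0\}$.
\end{enumerate}
\end{assumption}

Fix $T>0$. The iteration solves the uncoupled system with a forcing term $f$, namely
\begin{equation}\label{eq:forced}
 \dot x=A\&B(x,\fu,u)+f,\qquad y=[C\&D]_2(x,\fu,u).
\end{equation}
We use the solution concept of \cite[Def.~3.4 and Rem.~4.7]{FJRS}.

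\begin{definition}[Trajectories]\label{def:traj}
A \emph{classical trajectory} is a tuple $(x,\fu,u,f,y)$ of continuous functions on $[0,T]$, with $x\in\Ce^1([0,T];X)$, which satisfies \eqref{eq:forced} at every time. A \emph{generalized trajectory} is a limit of classical ones, where $x$ converges uniformly and the other four components converge in $\LL^2$.
\end{definition}

Thus the generalized trajectories form a linear space which is closed under this convergence. Put $Z\coloneqq X\times U$ and $H\coloneqq\LL^2([0,T];Z)$. The subscript $2$ marks $\LL^2$-norms and inner products over $[0,T]$, and the subscript $[0,t]$ marks those over $[0,t]$.

Given $x^0\in X$ and $\fu\in\LL^2([0,T];\fU)$, define $M\colon\dom(M)\subset H\to H$ by
\[
 M(x,u)=(f,y)\quad\Longleftrightarrow\quad
 (x,\fu,u,f,y)\text{ is a generalized trajectory with }x(0)=x^0 .
\]
Lemma~\ref{lem:energy} will show that $M$ is single-valued. With $N(x,u)\coloneqq(0,-N_cu)$, system \eqref{eq:system} without the equation for $\fy$ reads $Mv+Nv=0$.

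\begin{assumption}[Solution]\label{ass:sol}
For the given $T$, $x^0$ and $\fu$ there is $v=(x,u)\in\dom(M)$ with $Mv+Nv=0$.
\end{assumption}

Fix $\lambda>0$. Starting from any $v_0\in\dom(M)$, the iterates $v_k=(x_k,u_k)$ are given by
\begin{equation}\label{eq:iteration}
 v_{k+1}=(\id+\lambda M)^{-1}V(\id-\lambda M)v_k,\qquad V\coloneqq(\id-\lambda N)(\id+\lambda N)^{-1}.
\end{equation}
The following statements are Theorems~2.4 and~2.5 of \cite{FJRS}, with the existence of the iterates and of the outputs made explicit.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:node} and~\ref{ass:sol} the iteration \eqref{eq:iteration} is well defined, and:
\begin{enumerate}[a)]
\item The functions $d_k\coloneqq(\id+\lambda M)v_k-(\id+\lambda M)v$ satisfy
\[
 \|d_{k+1}\|_2\le\|d_k\|_2\quad\text{and}\quad\|v_k-v\|_2\le\|d_k\|_2\qquad\text{for all }k\ge0 .
\]
\item $x_k\to x$ in $\LL^2([0,T];X)$.
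\item $x_k\to x$ uniformly on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:output}
In addition to Assumptions~\ref{ass:node} and~\ref{ass:sol}, let $S$ be partially strictly output passive: for some $\eps>0$, inequality \eqref{eq:passive} remains true when $\eps\|[C\&D]_1\xi\|^2$ is added to its left-hand side. Then $v_k$ and $v$ have external outputs $\fy_k,\fy\in\LL^2([0,T];\fU)$, defined as limits of those of approximating classical trajectories, and $\|\fy_k-\fy\|_2\to0$.
\end{theorem}

\section{Two facts on system nodes}\label{sec:nodes}

From now on Assumption~\ref{ass:node} is in force. An operator $K$ is called \emph{monotone} if $\Re\langle Ka-Kb,a-b\rangle\ge0$ for all $a,b\in\dom(K)$. If $K$ is linear and monotone, then
\begin{equation}\label{eq:coercive}
 \|a\|^2\le\Re\langle(\id+\lambda K)a,a\rangle,\qquad\text{hence}\qquad\|a\|\le\|(\id+\lambda K)a\| .
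\end{equation}

By (ii) and the open mapping theorem, the graph norms of $S$ and $A\&B$ are equivalent. The graph norm of $S'\coloneqq(A\&B,[C\&D]_2)$ lies between them, so $S'$ is closed. In $Z$ we define
\[
 P(x,u)\coloneqq(x,0),\qquad L(x,u)\coloneqq\bigl(-A\&B(x,0,u),\,[C\&D]_2(x,0,u)\bigr),
\]
the latter whenever $(x,0,u)\in\dom(S)$. Then $L$ is closed, and it is monotone by (i). The first fact is a version of \cite[Lem.~4.3]{St02}, which we prove directly.

\begin{lemma}\label{lem:static}
The operator $\id+\lambda L$ has an inverse $R\in\mathcal L(Z)$, and $\Re\langle Rz,z\rangle\ge\|Rz\|^2$ for all $z\in Z$.
\end{lemma}

\begin{proof}
By (i) we have $\|(s\id-A)^{-1}\|\le1/\Re s$ on $\rho(A)\cap\C_+$. By the Neumann series this set is open and closed in $\C_+$, so by (iv) it equals $\C_+$. Hence $(\id-\lambda A)x$, which is the first component of $(\id+\lambda L)(x,0)$, takes every value in $X$.

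By \eqref{eq:coercive} and the closedness of $L$, it suffices to show that $\id+\lambda L$ has dense range. Let $(p,q)$ be orthogonal to the range. By (iii) there is $a\in\dom(L)$ with second component $q$. After subtracting a suitable $(x,0)$ from $a$, we may assume that the first component of $(\id+\lambda L)a$ vanishes. Then
\[
 0=\Re\langle(\id+\lambda L)a,(p,q)\rangle=\Re\langle(\id+\lambda L)a,a\rangle\ge\|a\|^2 ,
\]
so $q=0$. Now $p$ is orthogonal to the range of $\id-\lambda A$, so $p=0$.
\end{proof}

Let $M_0$ denote $M$ for the data $x^0=0$, $\fu=0$; formally, $M_0=\ddt P+L$. Since trajectories form a linear space, the graph of $M_0$ is linear, and the graph of $M$ is either empty or a translate of it. Thus, for any $v\in\dom(M)$,
\begin{equation}\label{eq:affine}
 \dom(M)=v+\dom(M_0),\qquad M(v+e)=Mv+M_0e .
\end{equation}
The second fact uses the familiar smoothing of trajectories by integration, cf.\ \cite[Lem.~4.7.9]{St05}. Bounded operators on $Z$ act on $H$ pointwise in time, and as such they commute with $J\in\mathcal L(H)$.

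\begin{lemma}\label{lem:energy}
The operators $M_0$ and $M$ are single-valued. If $e\in\dom(M_0)$, then $Je\in\dom(M_0)$, $M_0Je=JM_0e$, and
\begin{equation}\label{eq:energy}
 \tfrac12\|Pe(t)\|^2\le\Re\langle M_0e,e\rangle_{[0,t]}\qquad\text{for all }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Since $S'$ is closed, integrating \eqref{eq:forced} along a classical trajectory gives
\[
 S'\bigl(Jx(t),J\fu(t),Ju(t)\bigr)=\bigl(x(t)-x(0)-Jf(t),\,Jy(t)\bigr).
\]
By closedness again, this passes to generalized trajectories. For a pair $e=(x,u)$, $g=(f,y)$ in the graph of $M_0$ it says that $Je(t)\in\dom(L)$ and
\begin{equation}\label{eq:integrated}
 Pe(t)+LJe(t)=Jg(t).
\end{equation}
So $e$ determines $g$. Moreover, $(Jx,0,Ju,Jf,Jy)$ is a classical trajectory, which gives $M_0Je=Jg$.

Extend $e$ and $g$ by zero to $t<0$. Then $Pe$ is still continuous and \eqref{eq:integrated} still holds. For $h>0$ let $e_h(t)\coloneqq\frac1h\int_{t-h}^te(\tau)\,\mathrm d\tau$ be the Steklov mean, and define $g_h$ likewise. Taking difference quotients in \eqref{eq:integrated} yields $\ddt Pe_h+Le_h=g_h$. As $L$ is monotone,
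\[
 \tfrac12\ddt\|Pe_h\|^2\le\Re\langle g_h,e_h\rangle,\qquad e_h(0)=0 .
\]
Integrate over $[0,t]$ and let $h\to0$. Since $e_h\to e$ and $g_h\to g$ in $H$, and $Pe_h(t)\to Pe(t)$, we obtain \eqref{eq:energy}.
\end{proof}

\section{Maximal monotonicity of $M$}\label{sec:maxmon}

The range of $J$ is dense in $H$, as it contains all $\Ce^1$-functions that vanish at $0$. Furthermore,
\begin{equation}\label{eq:J}
 \Re\langle J\phi,\phi\rangle_2=\tfrac12\|J\phi(T)\|^2\ge0\qquad\text{for all }\phi\in H.
\end{equation}

\begin{theorem}\label{thm:resolvent}
Under Assumption~\ref{ass:node}, the operator $\id+\lambda M_0$ has an inverse $G\in\mathcal L(H)$ with $\|G\|\le1$ and $GJ=JG$. If $\dom(M)\neq\emptyset$, then $M$ is monotone and $\id+\lambda M\colon\dom(M)\to H$ is bijective; in particular, $M$ is maximal monotone.
\end{theorem}

\begin{proof}
By \eqref{eq:energy} the operator $M_0$ is monotone, so \eqref{eq:coercive} applies to it.

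\emph{Step 1: The range of $\id+\lambda M_0$ is closed.} If $(\id+\lambda M_0)e_n$ converges in $H$, then so do $e_n$, by \eqref{eq:coercive}, and hence $M_0e_n$. By \eqref{eq:energy} applied to $e_n-e_m$, the functions $Pe_n$ converge uniformly. The limit is therefore a generalized trajectory, again with $x^0=0$ and $\fu=0$.

\emph{Step 2: The range is dense.} For $\phi\in\Ce([0,T];Z)$ the function $e\coloneqq RJ\phi$ is continuously differentiable, vanishes at $0$ and satisfies $(\id+\lambda L)e(t)=J\phi(t)$. It thus belongs to a classical trajectory, with $M_0e=P\dot e+Le$, and
\[
 (\id+\lambda M_0)RJ\phi=J\phi+\lambda PR\phi .
\]
Let $g$ be orthogonal to the range. Then
\begin{equation}\label{eq:orth}
 \langle J\phi+\lambda PR\phi,g\rangle_2=0
\end{equation}
for all continuous $\phi$, and by density for all $\phi\in H$. Choose $\phi=Pg$. Since $P$ is an orthogonal projection that commutes with $J$, we get from \eqref{eq:J} and Lemma~\ref{lem:static}
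\[
 0=\Re\langle J\phi,\phi\rangle_2+\lambda\Re\langle R\phi,\phi\rangle_2\ge\lambda\|R\phi\|_2^2 .
\]
As $R$ is injective, $Pg=0$. Now \eqref{eq:orth} says that $g$ is orthogonal to the range of $J$, so $g=0$.

Hence $G$ exists, with $\|G\|\le1$ by \eqref{eq:coercive} and $GJ=JG$ by Lemma~\ref{lem:energy}. Monotonicity and bijectivity carry over to $M$ by \eqref{eq:affine}. Finally, for a monotone extension $M'$ of $M$, the relation $\id+\lambda M'$ is injective and extends a surjection, so $M'=M$.
\end{proof}

\section{Proof of the convergence theorems}\label{sec:proof}

We use the identity
\begin{equation}\label{eq:polar}
 \|a+\lambda b\|^2-\|a-\lambda b\|^2=4\lambda\Re\langle b,a\rangle .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator $N$ is bounded and monotone on $Z$. By the Lax--Milgram lemma and \eqref{eq:polar}, $V$ exists and is a contraction on $Z$. Together with Theorem~\ref{thm:resolvent} this shows that the iteration is well defined.

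From $Mv=-Nv$ we get $(\id+\lambda M)v=V(\id-\lambda M)v$. Subtracting this from the equation for $v_{k+1}$ and using \eqref{eq:affine}, we find for $e_k\coloneqq v_k-v$ that
\[
 d_k=(\id+\lambda M_0)e_k,\qquad d_{k+1}=V(\id-\lambda M_0)e_k=V(2G-\id)d_k .
\]
Since $V$ acts pointwise in time, \eqref{eq:energy} and \eqref{eq:polar} give, for every $t\in[0,T]$,
\begin{equation}\label{eq:step}
 2\lambda\|Pe_k(t)\|^2\le4\lambda\Re\langle M_0e_k,e_k\rangle_{[0,t]}\le\|d_k\|_{[0,t]}^2-\|d_{k+1}\|_{[0,t]}^2 .
\end{equation}

\emph{a)} Take $t=T$ in \eqref{eq:step}, and recall that $e_k=Gd_k$ with $\|G\|\le1$.

\emph{b)} Summing \eqref{eq:step} over $k$ yields
\begin{equation}\label{eq:sum}
 \sum_{k=0}^\infty\|x_k(t)-x(t)\|^2\le\frac{\|d_0\|_2^2}{2\lambda}\qquad\text{for all }t\in[0,T].
\end{equation}
Integration over $[0,T]$ shows that $\sum_k\|x_k-x\|_2^2<\infty$.

\emph{c)} We have $Pe_k=\Phi_kd_0$, where the linear operator
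\[
 \Phi_k\coloneqq PG\bigl(V(2G-\id)\bigr)^k
\]
commutes with $J$, because $P$, $G$ and $V$ do. Every $\phi\in H$ occurs as $d_0$, namely for $v_0=v+G\phi$. So \eqref{eq:sum} and b) say that
\[
 \|\Phi_k\phi\|_\infty\le(2\lambda)^{-1/2}\|\phi\|_2\quad\text{and}\quad\|\Phi_k\phi\|_2\to0\qquad\text{for all }\phi\in H .
\]
Writing $\Phi_kd_0=\Phi_k(d_0-J\phi)+J\Phi_k\phi$, we obtain
\[
 \|x_k-x\|_\infty\le(2\lambda)^{-1/2}\|d_0-J\phi\|_2+\sqrt T\,\|\Phi_k\phi\|_2 .
\]
The first term can be made arbitrarily small by the choice of $\phi$, since $J$ has dense range. For fixed $\phi$ the second term tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:output}]
Along any classical trajectory, $\fy=[C\&D]_1(x,\fu,u)$ is continuous, because the graph norms of $S$ and $A\&B$ are equivalent. The strengthened form of \eqref{eq:passive} gives
\[
 \tfrac12\ddt\|x\|^2+\eps\|\fy\|^2\le\Re\langle\fy,\fu\rangle+\Re\langle(f,y),(x,u)\rangle .
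\]
Integrating and using $2\Re\langle\fy,\fu\rangle\le\eps\|\fy\|^2+\eps^{-1}\|\fu\|^2$, we arrive at
\begin{equation}\label{eq:output}
 \eps\|\fy\|_2^2\le\|x(0)\|^2+\eps^{-1}\|\fu\|_2^2+2\Re\langle(f,y),(x,u)\rangle_2 .
\end{equation}
Hence the linear map from classical trajectories to their outputs $\fy\in\LL^2([0,T];\fU)$ is continuous for the convergence in Definition~\ref{def:traj}. It has a unique continuous extension to generalized trajectories, for which \eqref{eq:output} remains true. We apply \eqref{eq:output} to the difference of the trajectories of $v_k$ and $v$, and then use \eqref{eq:step} with $t=T$:
\[
 \eps\sum_{k=0}^\infty\|\fy_k-\fy\|_2^2\le2\sum_{k=0}^\infty\Re\langle M_0e_k,e_k\rangle_2\le\frac{\|d_0\|_2^2}{2\lambda}.\qedhere
\]
\end{proof}

\section{An example}\label{sec:ex}

Let $X=\fU=U=\C$, $S=0$, $N_c=\mathrm i$, $x^0=0$ and $\fu=0$. Both assumptions hold, $M(x,u)=(\dot x,0)$, and the solution is $v=0$. Start from $v_0=(\varphi,0)$, where $\varphi$ is smooth with compact support in $(0,T)$. Then
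\[
 d_0=(\varphi+\lambda\dot\varphi,0),\qquad d_1=(\varphi-\lambda\dot\varphi,0).
\]
For $\omega>0$ let $\|\cdot\|_{2,\omega}$ be the $\LL^2$-norm on $[0,T]$ with respect to $\mathrm e^{-2\omega t}\,\mathrm dt$. Integration by parts gives
\[
 \|d_0\|_{2,\omega}^2-\|d_1\|_{2,\omega}^2=4\lambda\omega\|\varphi\|_{2,\omega}^2 .
\]
This is arbitrarily small if $\varphi$ is a narrow bump of height one. Therefore the estimate
\[
 \|x_k(t)-x(t)\|^2\le\frac{\mathrm e^{2\omega T}}{2\lambda}\bigl(\|d_k\|_{2,\omega}^2-\|d_{k+1}\|_{2,\omega}^2\bigr),
\]
from which uniform convergence is deduced in \cite[Sec.~5]{FJRS}, fails in general. The norms on the right have to be taken over $[0,t]$, as in \eqref{eq:step}. The bound then depends on $t$ and directly gives only pointwise convergence. Uniform convergence does hold, and the commutation with $J$ in part c) supplies the missing step.

\end{document}
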